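\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}

\title{A Tight SETH Lower Bound for Single-Item Lot Sizing with a One-Breakpoint All-Units Discount, Non-Increasing Prices\\ and a Limited Number of Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-item lot sizing with a one-breakpoint all-units discount, non-increasing prices, linear holding costs and no setup costs can be solved in $O(n\log n)$ time over $n$ periods. We determine what happens when at most $\Delta$ orders may be placed. Assuming the Strong Exponential Time Hypothesis (SETH), for all fixed $\beta\in(0,1]$ and $\varepsilon>0$, no algorithm computes the optimal cost in $O(n^{1+\beta-\varepsilon})$ time on all instances with $\Delta\le n^\beta$. This holds even with zero holding costs, non-binding capacities and polynomially bounded integer data. We also give an $O(n\Delta\log n)$ algorithm that allows variable inventory capacities, so the exponent $1+\beta$ is exact under SETH. The construction also applies to the model without a limit: under SETH, $n^\beta$ instances that differ in only four demands cannot be solved polynomially faster together than one at a time.
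\end{abstract}

\section{Introduction}
A buyer who is offered a quantity discount must weigh the lower price against the cost of buying early. Often the buyer also has a fixed number of deliveries, set by a contract or by the available receiving slots. We ask how much harder this second restriction makes the planning problem.

Our starting point is the algorithm of Papadopoulos \cite{source} for one discount breakpoint, non-increasing prices and no setup costs. It runs in $O(n\log n)$ time, improving the $O(n^2)$ bound of Down et al.\ \cite{down}. The same bound has since been obtained for arbitrary prices without capacities \cite{arbitrary}. The algorithm of \cite{source} is explained through the Gas Station Problem of Khuller, Malekian and Mestre \cite{khuller}, and that paper ends by suggesting that its technique may carry over to related problems. One ingredient of the Gas Station Problem is absent from its model, namely the bound $\Delta$ on the number of stops.

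We restore this bound. With the discount alone, or with the bound alone, the uncapacitated problem takes almost linear time. We prove that, under SETH, the two together require essentially $n\Delta$ time, which can be quadratic in $n$.

\subsection{Problem Analogy}
Draw cumulative demand as a road, with one station at the start of each period. The total quantity bought so far is the point at which the vehicle would run dry. An order moves this point forward, and it is discounted if it moves it by at least the breakpoint $Q$. A limit on orders is a limit on refuelling stops. Our hard instances divide the road into \emph{rounds} of length $Q$. An order of exactly $Q$ units keeps the offset of the point within its round, so this offset can store information.

\subsection{A brief description of the result}
We prove three statements about the model of \cite{source}.
\begin{itemize}
\item With a limit $\Delta\le n^\beta$, the optimal cost cannot be computed in $O(n^{1+\beta-\varepsilon})$ time unless SETH fails (Theorem~\ref{thm:lower}). The bound concerns a single value of $\Delta$ and a single output number.
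\item With a limit $\Delta$, the problem can be solved in $O(n\Delta\log n)$ time (Theorem~\ref{thm:upper}).
\item Without a limit, $n^\beta$ instances that differ only in four demands at the ends of the horizon cannot be solved in $O(n^{1+\beta-\varepsilon})$ total time unless SETH fails (Theorem~\ref{thm:batch}). Rerunning an $O(n\log n)$ algorithm on each is therefore essentially optimal.
\end{itemize}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|l|l|}
\hline
\textbf{Reference} & \textbf{Discount} & \textbf{Limit} & \textbf{Other features} & \textbf{Time}\\ \hline
Federgruen and Lee (1990) \cite{federgruen} & yes & no & setup costs & $O(n^3)$\\ \hline
Schieber (1998) \cite{schieber}, see Section~\ref{sec:lemmas} & no & yes & no capacity & $n^{1+o(1)}$\\ \hline
Down et al.\ (2021) \cite{down} & yes & no & bounded inventory & $O(n^2)$\\ \hline
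Papadopoulos (2025) \cite{source} & yes & no & variable capacity & $O(n\log n)$\\ \hline
Papadopoulos (2026) \cite{arbitrary} & yes & no & any prices, no capacity & $O(n\log n)$\\ \hline
This paper, upper bound & yes & yes & variable capacity & $O(n\Delta\log n)$\\ \hline
This paper, lower bound (SETH) & yes & yes & no capacity & $(n\Delta)^{1-o(1)}$\\ \hline
\end{tabular}
\caption{Related bounds. Prices are non-increasing unless noted.}
\label{tab:related}
\end{table}

Table~\ref{tab:related} lists the closest algorithms. Lot sizing with a cardinality constraint and no discount was studied polyhedrally by Aghezzaf and Wolsey \cite{aghezzaf}. The closest lower bound we know is that of Kociumaka and Polak \cite{kociumaka}, who reduce all-pairs shortest paths and $(\min,+)$-convolution to hop-bounded shortest paths. They can choose edges and weights freely, whereas here both are dictated by $O(n)$ demands and monotone prices. K\"unnemann, Paturi and Schneider \cite{kps} give conditional lower bounds for other succinctly described one-dimensional dynamic programs.

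Three ideas are borrowed. Encoding truth values by residues modulo primes goes back to Stockmeyer and Meyer \cite{stockmeyer}. Cancelling an unwanted product by means of a mirrored index is modelled on the two-grid construction of Abboud and Dahlgaard \cite{abboud}. The slope test and the lazy bulk update in our algorithm are adapted from \cite{source}. Our proofs do not depend on the lemmas of these papers.

\section{Organization of the Paper}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:defs} defines the objects used in the proofs. Section~\ref{sec:lemmas} establishes their properties. Section~\ref{sec:lower} contains the lower bound and its extension to the model without a limit. Section~\ref{sec:upper} gives the matching algorithm, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Definition}\label{sec:problem}
We are given a breakpoint $Q>0$ and an integer $1\le\Delta\le n$. Each period $t=1,\dots,n$ has a demand $d_t\ge0$, a capacity $B(t)\ge d_t$, a holding cost $h_t\ge0$ and unit prices $p_{1,t}\ge p_{2,t}\ge0$. Both price sequences are non-increasing in $t$. An order of size $x$ costs $p_t(x)=p_{1,t}x$ if $x<Q$ and $p_t(x)=p_{2,t}x$ if $x\ge Q$. The problem is
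\[
\begin{aligned}
\min\quad&\sum_{t=1}^n\bigl(p_t(x_t)+h_tI_t\bigr)\\
\text{s.t.}\quad&I_t=I_{t-1}+x_t-d_t\ge0,\qquad 0\le x_t\le B(t)-I_{t-1}\qquad(t=1,\dots,n),\\
&I_0=0,\qquad \bigl|\{t:x_t>0\}\bigr|\le\Delta .
\end{aligned}
\]
For $\Delta=n$ this is the problem of \cite{source}.

Write $D_t=d_1+\dots+d_t$, with $D_0=0$, and assume $D_n>0$. Adding $h_t+\dots+h_n$ to both prices of period $t$ and dropping the holding costs changes the objective by a constant, and the prices remain non-increasing. We therefore take $h_t=0$ throughout.

The upper bound counts arithmetic operations and comparisons. The lower bounds are for a word RAM with $O(\log n)$-bit words. SETH \cite{ip} asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\delta)\nu})$ time. We reduce from Max-$k$-SAT, which asks for the least number of clauses that an assignment can violate. The corresponding weaker assumption about Max-$k$-SAT is therefore enough.

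\section{Preliminary Definitions}\label{sec:defs}
Let $U_t=\min_{s\ge t}\,(D_{s-1}+B(s))$. This sequence is non-decreasing. Since cumulative purchases never decrease, the capacity constraints say exactly that $x_1+\dots+x_t\le U_t$ for all $t$. For $0\le X<D_n$, let $t(X)$ be the period with $D_{t-1}\le X<D_t$. We say that $X$ \emph{lies in} that period.

\begin{definition}[Routes]
A \emph{partial route} is a sequence $0=X_0<X_1<\dots<X_m$ in which $X_l<D_n$ and $X_{l+1}\le U_{t(X_l)}$ for all $l<m$. It is a \emph{route} if $X_m\ge D_n$. The \emph{leg} from $X_l$ to $X_{l+1}$ costs $p_{t(X_l)}(X_{l+1}-X_l)$. A leg is \emph{bulk} if its length is at least $Q$ and \emph{regular} otherwise. The numbers $D_t$ and $U_t$ are called \emph{anchors}.
\end{definition}

\begin{definition}[Progression problem]
The input consists of integers $Y\ge N\ge2$ and $Z\ge2$, and tables $f_0,\dots,f_Z:\{1,\dots,Y\}\to\mathbb Z_{\ge0}$. The task is to minimize the \emph{weight} $\sum_jf_j(u_j)$ over all arithmetic progressions $u_0,\dots,u_Z$ in $\{1,\dots,Y\}$ with $u_0\le N$. The common difference may be any integer, including zero.
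\end{definition}

\begin{definition}[Round instances]\label{def:rounds}
Choose positive integers $R$, $W$ and $\gamma$. For each $i=1,\dots,R$ choose
\begin{itemize}
\item a positive integer $g_i$, the \emph{drop} after round $i$;
\item a set of \emph{marks} in $\{0,\dots,W\}$ that contains $0$;
\item two tables $T_i$ and $E_i$ of non-negative integers, indexed by the marks, with $T_i$ strictly decreasing.
\end{itemize}
Let $K$ be the largest of $R$, $W$, $\gamma$, the drops and the table entries. Put $Q=4K^3$ and $b_i=g_i+\dots+g_R$.

\emph{Round $i$} is the interval $[(i-1)Q,\,iQ)$. For each of its marks $c$, one period begins at cumulative demand $(i-1)Q+c$. The prices of this period are
\[
p_1=b_i+\gamma,\qquad p_2=b_i+\frac{T_i(c)}{Q}+\frac{E_i(c)}{Q^2}.
\]
A final period begins at $RQ$ and has demand $2Q$ and prices $p_1=\gamma$, $p_2=0$. All capacities equal $D_n+Q$. They play no role in the argument.
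\end{definition}

Multiplying all prices by $Q^2$ makes the data integral. For an integer $y\ge0$, we write $T_i(y)$ and $E_i(y)$ for the entries at the largest mark not exceeding $y$.

\begin{definition}[Trajectories]
A \emph{trajectory} is a sequence of integers
\[
0=z_0\le y_1\le z_1\le y_2\le\dots\le y_R\le z_R .
\]
It has a \emph{top-up} in round $i$ if $y_i>z_{i-1}$. Its \emph{coarse cost} and \emph{fine cost} are
\[
C_1=\sum_{i=1}^R\bigl(g_iz_i+\gamma(y_i-z_{i-1})+T_i(y_i)\bigr),\qquad
C_2=\sum_{i=1}^R\bigl(T_i(y_i)(z_i-y_i)+E_i(y_i)\bigr).
\]
Let $C_1^*$ be the least coarse cost of any trajectory. A trajectory is \emph{tight} if $C_1=C_1^*$.
\end{definition}

A trajectory describes a route that enters round $i$ at offset $z_{i-1}$. The route moves to offset $y_i$ by a regular leg if there is a top-up, and then takes a bulk leg to offset $z_i$ of the next round.

\section{Key Properties and Lemmas}\label{sec:lemmas}

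\begin{observation}\label{obs:routes}
Every plan yields a route, and every route yields a plan, with no increase in the cost or in the number of orders (legs).
\end{observation}
\begin{proof}
Given a plan, list its distinct cumulative purchases, starting from $0$ and stopping at the first that is at least $D_n$. If the order from $X_l$ to $X_{l+1}$ is placed in period $t$, then $X_l\ge D_{t-1}$, so $t\le t(X_l)$. Hence $X_{l+1}\le U_t\le U_{t(X_l)}$, and the leg costs no more than the order.

Given a route, order in period $t$ the total length of the legs that start in that period. Combining legs does not raise their unit price. The cumulative purchase after period $t$ is the first point of the route that is at least $D_t$. This point is $0$ or the end of a leg starting in a period $s\le t$, so it is at most $U_t$.
\end{proof}

From now on an \emph{optimal route} is a cheapest route with at most $\Delta$ legs. All routes lie in $[0,U_n]$. At a discontinuity, the cost of a leg takes its lower value and $U_{t(X)}$ takes its upper value. Thus a limit of routes becomes a route once we delete repeated points and the points after the first one that is at least $D_n$, and its cost is at most the limit inferior of the costs. It follows that a feasible instance has an optimal route, and that the optimal routes with the least number $m$ of legs form a compact set. Among them, the one with lexicographically least $(X_m,X_{m-1},\dots,X_1)$ is called \emph{canonical}.

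\begin{lemma}\label{lem:canonical}
In the canonical route, for every $1\le l\le m$:
\begin{enumerate}[label=(\roman*)]
\item $X_l\ge D_{t(X_{l-1})}$;
\item $X_l$ is an anchor or $X_l=X_{l-1}+Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (i) fails, then $l<m$ and two consecutive legs start in the same period. Merging them gives an optimal route with fewer legs.

Suppose that (ii) fails. A small move of $X_l$ in either direction then preserves feasibility and the unit price $p$ of the leg entering $X_l$. If $l=m$, lowering $X_m$ contradicts the choice of the route. Let $l<m$, and let $p'$ be the unit price of the leg leaving $X_l$. A small move does not change $t(X_l)$. If $p'\le p$, lowering $X_l$ does not increase the cost, which is again a contradiction. If $p'>p$, the leaving leg must be regular, because no discounted price exceeds an earlier price. Raising $X_l$ slightly keeps that leg regular and strictly lowers the cost, contradicting optimality.
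\end{proof}

\paragraph{Implications of Lemma~\ref{lem:canonical}.}
If $Q$, the demands and the capacities are integers, so are the points of the canonical route. The proof also explains why the limit is harmless without a discount. In that case $p'\le p$ always holds, so every point of the canonical route is some $D_t$. Without capacities, we then seek a shortest path with at most $\Delta$ links for the weights $p_{1,i+1}(D_j-D_i)$, $0\le i<j\le n$. These weights are Monge, and subdividing a link never increases the cost. Shortest paths with a prescribed number of links in complete Monge acyclic graphs can be found in $n^{1+o(1)}$ time \cite{schieber}; see also \cite{ast}.

\begin{lemma}[From formulas to progressions]\label{lem:sat}
Fix positive integers $k$ and $L_0\le L_1$, and let $\ell$ be large. Given a $k$-CNF formula on $(L_0+L_1)\ell$ variables, one can build a progression problem with
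\[
N=O(2^{L_0\ell}),\qquad Z=O(2^{k\ell}),\qquad Y=O(2^{(L_1+k)\ell})
\]
whose least weight is the least number of violated clauses. The sum $\sum_j\max f_j$ is at most the number of clauses, and the construction takes $ZY\ell^{O(1)}$ time.
\end{lemma}
\begin{proof}
Divide the variables into $L_0$ blocks of \emph{type $0$} and $L_1$ blocks of \emph{type $1$}, each of size $\ell$. Give the blocks distinct primes between $2^\ell$ and $2^{\ell+1}$. A residue modulo the prime of a block assigns values to its variables through its $\ell$ lowest bits, and every assignment to the block arises in this way. Let $N$ and $P$ be the products of the primes of type $0$ and type $1$, respectively. Put $Z=2^{k(\ell+1)}$ and $Y=N+ZP$.

A progression $u_j=u_0+jv$ defines an assignment: read the blocks of type $0$ from $u_0$ and the blocks of type $1$ from $u_1$. By the Chinese remainder theorem, every assignment is obtained from some $1\le u_0\le N$ and $1\le v\le P$. All terms of such a progression lie in $\{1,\dots,Y\}$.

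A clause meets at most $k$ blocks. Choose an index $0\le j<Z$ for it such that, modulo the prime $q$ of each of these blocks, $j$ is congruent to the type of the block. Then $u_j\equiv u_0\pmod q$ for a block of type $0$, and $u_j\equiv u_1\pmod q$ for a block of type $1$. So the single term $u_j$ determines whether the clause is violated. Let $f_j(u)$ count the clauses with index $j$ that are violated by the residues of $u$. The weight of every progression is then the number of clauses violated by its assignment.
\end{proof}

\begin{lemma}[The optimum of a round instance]\label{lem:rounds}
A round instance satisfies the assumptions of Section~\ref{sec:problem}. Suppose that some tight trajectory has at most $\Delta-R-1$ top-ups, and let $C_2^*$ be the least fine cost of such a trajectory. Then the optimal cost is
\[
Q\sum_{i=1}^Rb_i+C_1^*+\frac{C_2^*+\theta}{Q}\qquad\text{for some }0\le\theta<1 .
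\]
\end{lemma}
\begin{proof}
In round $i$ we have $b_i\le p_2<b_i+1\le p_1$. Between consecutive marks, $T_i$ falls by at least $1$ while $E_i$ changes by less than $Q$. Between rounds, $b_i$ falls by at least $1$. Both price sequences are therefore non-increasing.

\emph{From trajectories to routes.} Call a trajectory \emph{short} if $z_R\le K^2$. Complete the route it describes by a leg from $RQ+z_R$ to $D_n$, which is bulk and costs nothing. The route has $R+1$ legs plus one for each top-up. Its cost is
\begin{align*}
&\sum_{i=1}^R\Bigl[(b_i+\gamma)(y_i-z_{i-1})+\Bigl(b_i+\frac{T_i(y_i)}Q+\frac{E_i(y_i)}{Q^2}\Bigr)(Q+z_i-y_i)\Bigr]\\
&\qquad=Q\sum_{i=1}^Rb_i+C_1+\frac{C_2}{Q}+\frac{C_3}{Q^2},
\end{align*}
where $C_3=\sum_iE_i(y_i)(z_i-y_i)$ and we used $\sum_ib_i(z_i-z_{i-1})=\sum_ig_iz_i$. Since $\sum_i(z_i-y_i)\le z_R\le K^2$, the integers $C_2$ and $C_3$ lie between $0$ and $2K^3<Q$. The costs of short trajectories are thus ordered lexicographically by $(C_1,C_2,C_3)$.

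The all-zero trajectory shows that $C_1^*\le K^2$. As $z_R\le C_1$ always holds, tight trajectories are short. In particular, the optimal cost is less than $Q\sum_ib_i+K^2+1$.

\emph{From routes to trajectories.} Consider the canonical route, whose points are integers. Give each unit interval in round $i$ the base price $b_i$, and each unit interval beyond $RQ$ the base price $0$. The base prices sum to $Q\sum_ib_i$, and every unit is bought for at least its base price. Call a unit \emph{exceptional} if its leg is regular or starts in an earlier round. An exceptional unit costs at least $1$ more than its base price, so there are at most $K^2$ of them.

Round $i$ has $Q>K^2$ units, so some bulk leg starts in it. This leg leaves the round and is therefore unique. Let it run from $(i-1)Q+y_i$ to $iQ+z_i$. Then $z_i\ge y_i$, and $z_i\le K^2$ because the last $z_i$ units of the leg are exceptional. These numbers form a short trajectory. The legs between offsets $z_{i-1}$ and $y_i$ of round $i$ are regular and have unit price $b_i+\gamma$, and at least one leg follows round $R$. So the route of this trajectory has no more legs and no greater cost than the canonical route.

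The optimum is therefore attained by a short trajectory with at most $\Delta-R-1$ top-ups. The lexicographic order gives the stated formula, with $\theta=C_3/Q$.
\end{proof}

\begin{observation}\label{obs:eliminate}
Suppose that $g_i\ne\gamma$ for all $i<R$. Every tight trajectory has $z_R=y_R$ and, for $i<R$,
\begin{equation}\label{eq:z}
z_i=y_i\quad\text{if }g_i>\gamma,\qquad z_i=y_{i+1}\quad\text{if }g_i<\gamma .
\end{equation}
With these values of $z$, the tight trajectories are exactly the minimizers of
\begin{equation}\label{eq:coarse}
\sum_{i=1}^R\bigl(\lambda_iy_i+T_i(y_i)\bigr)\qquad\text{over integers }0\le y_1\le\dots\le y_R\le W .
\end{equation}
Here $g_0=\gamma$, $\lambda_i=\min(g_{i-1},\gamma)+\max(g_i-\gamma,0)$ for $i<R$, and $\lambda_R=\min(g_{R-1},\gamma)+g_R$.
\end{observation}
\begin{proof}
The coefficient of $z_i$ in $C_1$ is $g_i-\gamma$ for $i<R$ and $g_R$ for $i=R$. This determines $z$ from $y$, and substitution gives the sum in \eqref{eq:coarse}. Every $\lambda_i$ is positive and the tables are constant from $W$ on. If some $y_i$ exceeded $W$, replacing each $y_i$ by $\min(y_i,W)$ would strictly lower the sum.
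\end{proof}

By \eqref{eq:z}, raising the offset after a large drop takes an extra order. After a small drop, the increase is included in the preceding bulk order.

\section{The Lower Bound}\label{sec:lower}
\subsection{General Overview}
We store the terms $u_0,\dots,u_Z$ as offsets in consecutive rounds with small drops. The price of a bulk order falls linearly with the offset where it starts, and its size grows with the offset where it ends. Its cost therefore contains a multiple of $-u_ju_{j+1}$. The tables $E_i$ can add any function of a single term. Together these let us charge $Z\sum_j(u_{j+1}-u_j)^2$, which is at least $(u_Z-u_0)^2$, with equality exactly for progressions.

To make all progressions equally cheap we must subtract $(u_Z-u_0)^2$. This needs the product $u_0u_Z$ of two terms that are far apart, and it is the only reason for the order limit. We add a term $u_{Z+1}$ next to $u_Z$, together with entry and exit rounds whose number of top-ups depends on $u_0+u_{Z+1}$. The limit then makes $u_{Z+1}$ a mirrored copy of $u_0$.

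\subsection{The construction}\label{sec:construction}
Take a progression problem and put $\kappa=1+\sum_j\max f_j$. Define
\begin{gather*}
a_0=\dots=a_{Z-1}=2\kappa Z,\qquad a_Z=a_{Z+1}=2\kappa,\qquad \gamma=2\kappa Z+1,\\
o_j=N+jY\quad(0\le j\le Z+1),\qquad W=o_{Z+1}+N,\qquad M=(\gamma+1)NW+1 .
\end{gather*}
Let $J_j=\{o_j+1,\dots,o_j+Y\}$ for $1\le j\le Z$, and $J_j=\{o_j+1,\dots,o_j+N\}$ for $j\in\{0,Z+1\}$. Each of these intervals lies entirely below the next. Let $\delta_j(y)$ be the distance from $y$ to $J_j$.

The instance has the $R=2N+Z+1$ rounds of Table~\ref{tab:rounds}, in the order listed, and the limit
\[
\Delta=R+1+N .
\]
The column $\lambda$ follows from Observation~\ref{obs:eliminate}. In the gate and term rounds we add a constant to $T$ so that $T(W)=0$. The tables $E$ are chosen in Lemma~\ref{lem:fine}. They do not affect which trajectories are tight.

\begin{table}[ht]
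\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|l|}
\hline
\textbf{Round} & \textbf{Marks} & \textbf{Drop} & $\lambda$ & \textbf{$T$ at the marks}\\ \hline
entry $i$, $1\le i<N$ & $0,\ i,\ 2N+1-i$ & $\gamma+1$ & $\gamma+1$ & $2M,\ M,\ 0$\\ \hline
gate & $0,\dots,W$ & $\gamma+2NM$ & $\gamma+2NM$ & $-(\lambda+1)y-\Fin(y)$\\ \hline
term $0$ & $0,\dots,W$ & $a_1$ & $a_0+1$ & $-a_0y+\delta_0(y)$\\ \hline
term $j$, $1\le j\le Z$ & $0,\dots,W$ & $a_{j+1}$ & $a_j$ & $-a_jy+\delta_j(y)$\\ \hline
term $Z+1$ & $0,\dots,W$ & $\gamma+1$ & $a_{Z+1}+1$ & $-\lambda y+\delta_{Z+1}(y)-\Fout(y)$\\ \hline
exit $i$, $2\le i\le N$ & $0,\ o_{Z+1}+i$ & $\gamma+1$ ($1$ if $i=N$) & $\gamma+1$ & $M,\ 0$\\ \hline
\end{tabular}
\caption{The rounds of the hard instance. The gate is round $N$.}
\label{tab:rounds}
\end{table}

For $0\le y\le W$, the value $\Fin(y)$ is the least contribution of the entry rounds to \eqref{eq:coarse}, over non-decreasing offsets between $0$ and $y$. Similarly, $\Fout(y)$ is the least contribution of the exit rounds, over non-decreasing offsets between $y$ and $W$.

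In the entry and exit rounds, $T$ charges $M$ for each mark above the offset. The linear terms in either group of rounds total less than $M$. A minimizer therefore reaches every mark that its bounds allow, and is otherwise as low as possible. Hence both minimizers are unique:
\begin{itemize}
\item for $\Fin(y)$, the offset in entry round $i$ is the largest mark of entry rounds $1,\dots,i$ that does not exceed $y$;
\item for $\Fout(y)$, the offset in exit round $i$ is $\max(y,\,o_{Z+1}+i)$.
\end{itemize}
Summing arithmetic series gives each value of $\Fin$ and $\Fout$ in $O(1)$ operations.

All tables $T$ are strictly decreasing, as Definition~\ref{def:rounds} requires. For the gate this follows from $0\le\Fin\le2NM$. For the term rounds it follows because $a_j\ge2$, the function $\delta_j$ changes by at most $1$ per step, and $\Fout$ is non-decreasing.

\subsection{Correctness of the Reduction}

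\begin{lemma}\label{lem:tight}
The tight trajectories correspond bijectively to the integer vectors $u=(u_0,\dots,u_{Z+1})$ with $o_j+u_j\in J_j$ for all $j$. The trajectory of $u$ has offset $y=o_j+u_j$ in term round $j$, and it has exactly $2N+1-u_0-u_{Z+1}$ top-ups.
\end{lemma}
\begin{proof}
Let $w_j$ be the offset $y$ in term round $j$. In \eqref{eq:coarse}, the entry rounds contribute at least $\Fin(y_N)$ and the exit rounds at least $\Fout(w_{Z+1})$. Adding the gate and term rounds shows that, up to an additive constant, the sum is at least
\[
(w_0-y_N)+\sum_{j=0}^{Z+1}\delta_j(w_j)\ \ge\ 0 .
\]
Both inequalities are equalities exactly when $y_N=w_0$, every $w_j$ lies in $J_j$, and the entry and exit rounds follow their unique minimizers. Every choice of the $w_j\in J_j$ extends in this way to a non-decreasing sequence. This gives the bijection.

We count top-ups with \eqref{eq:z}. Since $y_N=N+u_0$, the offsets in rounds $1,\dots,N$ are
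\[
1,\ 2,\ \dots,\ N-u_0,\ N+u_0,\ \dots,\ N+u_0 .
\]
Starting from $z_0=0$ there are $N+1-u_0$ increases, and each is a top-up. Term round $0$ has no top-up because $z_N=y_N=w_0$. The other term rounds have none because they follow drops smaller than $\gamma$. Exit round $i$ has offset $o_{Z+1}+\max(u_{Z+1},i)$, so the exit rounds have $N-u_{Z+1}$ top-ups.
\end{proof}

Define
\[
\Phi(u)=\Bigl[Z\sum_{j=0}^{Z-1}(u_{j+1}-u_j)^2-(u_Z-u_0)^2\Bigr]+2\,(Y+1-u_Z)\,(u_0+u_{Z+1}-N-1).
\]

\begin{lemma}\label{lem:fine}
The tables $E$ can be chosen so that the tight trajectory of every $u$ has fine cost
\[
C_2=c+\kappa\,\Phi(u)+\sum_{j=0}^Zf_j(u_j),
\]
where $c$ is a known integer that does not depend on $u$.
\end{lemma}
\begin{proof}
By \eqref{eq:z}, the factor $z_i-y_i$ in $C_2$ vanishes outside term rounds $0,\dots,Z$. In term round $j\le Z$ it equals $Y+u_{j+1}-u_j$, and $T$ is affine on $J_j$ with slope $-a_j$. So $\sum_iT_i(y_i)(z_i-y_i)$ is a quadratic polynomial in $u$ with integer coefficients, and its mixed terms are
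\[
-\sum_{j=0}^Za_j\,u_ju_{j+1}.
\]
In $\Phi$ the two multiples of $u_0u_Z$ cancel. The remaining mixed terms are $-2Zu_ju_{j+1}$ for $j<Z$, and $-2u_Zu_{Z+1}$. Thus $\kappa\Phi$ has the same mixed terms, and
\[
\kappa\,\Phi(u)-\sum_iT_i(y_i)(z_i-y_i)=\sum_{j=0}^{Z+1}e_j(u_j)
\]
for explicit integer polynomials $e_j$ of degree at most two. In term round $j$, put $E(o_j+u)=e_j(u)+f_j(u)+c_j$ for $o_j+u\in J_j$. Here $f_{Z+1}=0$, and $c_j$ is the least non-negative integer that makes these entries non-negative. Set all other entries of the tables $E$ to $0$, and let $c=\sum_jc_j$.
\end{proof}

\begin{lemma}\label{lem:correct}
The least weight of a progression is $C_2^*-c$. It can be read from the optimal cost of the lot sizing instance.
\end{lemma}
\begin{proof}
The limit allows $\Delta-R-1=N$ top-ups. By Lemma~\ref{lem:tight}, a tight trajectory respects it exactly when $u_0+u_{Z+1}\ge N+1$. For such a vector, both summands of $\Phi$ are non-negative integers. By the Cauchy--Schwarz inequality, the first vanishes exactly when $u_0,\dots,u_Z$ is a progression. Since $u_Z\le Y$, the second vanishes exactly when $u_{Z+1}=N+1-u_0$.

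Every progression with $u_0\le N$ extends in this way to a vector with $\Phi=0$, and its weight is less than $\kappa$. Any other vector that respects the limit has $\kappa\Phi\ge\kappa$. Lemma~\ref{lem:fine} now gives the first claim. By Lemma~\ref{lem:rounds}, $C_2^*$ is the first digit after the point when the optimal cost is written in base $Q$.
\end{proof}

\subsection{Time Complexity Analysis}\label{sec:accounting}
\paragraph{Size of the instance.}
The instance has $5(N-1)+(Z+3)(W+1)+1=O(Z^2Y)$ periods, and $\Delta=3N+Z+2$. Given the tables $f_j$, it is built with a constant number of operations per period. After the prices are multiplied by $Q^2$, all data are integers bounded by a fixed polynomial in $\kappa$, $Z$ and $Y$. We can lengthen the horizon by inserting copies of period $3$ with zero demand just before that period. This changes neither the routes nor their costs.

\paragraph{Choice of parameters.}
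Suppose that instances with $\Delta\le n^\beta$ can be solved in $O(n^{1+\beta-\varepsilon})$ time. We may assume $\varepsilon<\beta$. Fix $k$, let $L_1$ be a large constant, and put $L_0=\lfloor\beta L_1\rfloor$. Given a $k$-CNF formula, add a bounded number of unused variables so that it has $\nu=(L_0+L_1)\ell$ variables.

Lemma~\ref{lem:sat} and the construction give $O(2^{(L_1+3k)\ell})$ periods and $\Delta=O(2^{(\beta L_1+k)\ell})$. For large $\ell$ we can pad the horizon to
\[
n=\bigl\lceil 2^{(L_1+4k/\beta)\ell}\bigr\rceil ,
\]
and then $\Delta\le n^\beta$ and $\kappa\le n$. In particular, the data are bounded by a fixed polynomial in $n$.

Building the instance takes $n\,\nu^{O(1)}$ time. By Lemma~\ref{lem:correct}, we obtain the least number of violated clauses in total time $O(2^{\eta\nu})$, where
\[
\eta=\frac{(1+\beta-\varepsilon)(L_1+4k/\beta)}{L_0+L_1}.
\]
As $L_1$ grows, $\eta$ tends to $1-\varepsilon/(1+\beta)\le1-\varepsilon/2$. For each $k$ we can therefore choose $L_1$ so that $\eta\le1-\varepsilon/3$. This proves the following.

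\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1]$ and $\varepsilon>0$. Suppose that the optimal cost can be computed in $O(n^{1+\beta-\varepsilon})$ time for all instances with $\Delta\le n^\beta$, zero holding costs, capacities $D_n+Q$ and polynomially bounded integer data. Then there is a $\delta>0$ such that, for every $k$, Max-$k$-SAT on $\nu$ variables can be solved in $O(2^{(1-\delta)\nu})$ time. In particular, SETH is false.
\end{theorem}

\subsection{An extension to the model without a limit}
The limit served only to tie $u_{Z+1}$ to $u_0$. We can instead fix both terms through the demands, using one instance for each $s\in\{1,\dots,N\}$. Keep term rounds $0,\dots,Z$ with their drops and tables, and make two replacements.
\begin{itemize}
\item Replace the entry rounds and the gate by one round with marks $0$ and $N+s$, and drop $\gamma+1$.
\item Replace term round $Z+1$ and the exit rounds by one round with marks $0$ and $o_{Z+1}+N+1-s$, and drop $1$.
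\end{itemize}
In both new rounds, $T$ takes the values $M$ and $0$, and $E=0$. Put $\Delta=n$, so that there is no limit. The prices, the capacities and $Q$ do not depend on $s$. Only the demands of periods $1$, $2$, $n-2$ and $n-1$ do.

Up to a constant, the sum \eqref{eq:coarse} is now
\[
(\gamma+1)y_1+w_0+(a_{Z+1}+1)y_R+\sum_{j=0}^Z\delta_j(w_j)+T_1(y_1)+T_R(y_R).
\]
The first three terms total at most $2(\gamma+1)W<M$. The tight trajectories are therefore those with $y_1=w_0=N+s$, $y_R=o_{Z+1}+N+1-s$ and $w_j\in J_j$ for $1\le j\le Z$. They have $u_0=s$ and $u_{Z+1}=N+1-s$, and a single top-up.

Their fine cost is that of Lemma~\ref{lem:fine} minus one entry of the deleted table $E$. This entry is known and depends only on $s$. As in Lemma~\ref{lem:correct}, the optimal cost of instance $s$ reveals the least weight of a progression with $u_0=s$. The $N$ optimal costs together solve the progression problem. With the parameters of Section~\ref{sec:accounting} we have $N\le n^\beta$, and the same calculation gives the following.

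\begin{theorem}\label{thm:batch}
Assume SETH, and fix $\beta\in(0,1]$ and $\varepsilon>0$. Consider an instance without an order limit, together with at most $n^\beta$ alternative values of $(d_1,d_2,d_{n-2},d_{n-1})$. No algorithm computes the optimal costs of all alternatives in $O(n^{1+\beta-\varepsilon})$ total time. This holds even with zero holding costs, capacities $D_n+Q$ and polynomially bounded integer data.
\end{theorem}

\section{The Matching Algorithm}\label{sec:upper}
\subsection{General Overview}
We return to arbitrary instances of Section~\ref{sec:problem}. The algorithm extends partial routes one leg at a time. It stores \emph{states} $(X,v)$, each consisting of a position and a cost, ordered by position. Initially the only state is $(0,0)$.

By Lemma~\ref{lem:canonical}, it suffices to advance existing states by $Q$ and to create new states at anchors. Up to $O(n\Delta)$ states may be stored at once, so we cannot afford to visit all of them at every stage. The \emph{slope} of two adjacent states $(X,v)$ and $(X',v')$ is $(v'-v)/(X'-X)$. This is the regular MV threshold of \cite{source}.

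The following stage is executed $\Delta$ times.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item \textbf{Prune.} Consider each period $t$ that contains a state. While two adjacent states in it have slope at least $p_{2,t}$, delete the right one. Let $\mu_{1,t}$ be the least value of $v-p_{1,t}X$ over the states just deleted and the last survivor in the period. Let $\mu_{2,t}$ be the value of $v-p_{2,t}X$ at that survivor. For a period without states, both values are $\infty$.
\item \textbf{Price the anchors.} For each anchor $A$, let $w(A)$ be the least of the following values, or $\infty$ if there is none:
\begin{itemize}
\item $\mu_{1,t}+p_{1,t}A$, for all $t$ with $D_t\le A\le U_t$;
\item $\mu_{2,t}+p_{2,t}A$, for all $t$ with $D_t+Q\le A\le U_t$;
\item $v+p_{2,t(X)}(A-X)$, where $(X,v)$ is the last state with $X\le A-Q$, provided it exists and $A\le U_{t(X)}$.
\end{itemize}
\item \textbf{Advance.} In each period $t$, delete the states with $X+Q>U_t$ and add $p_{2,t}Q$ to the costs of the others. Then add $Q$ to all positions.
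\item \textbf{Insert and collect.} Insert every state $(A,w(A))$ of finite cost. If two positions coincide, keep the cheaper state. Remove all states with $X\ge D_n$ and record their costs.
\end{enumerate}
The output is the least recorded cost. If nothing was recorded, the instance is reported infeasible.

\subsection{Correctness of the Algorithm}
After $l$ stages, every state $(X,v)$ is the end of a partial route with $l$ legs and cost at most $v$. Indeed, steps (b) and (c) append only feasible legs, and they use the discounted price only for lengths of at least $Q$. So no recorded cost is below the optimum.

Conversely, let $X_0,\dots,X_m$ be the canonical route. We show by induction that after $l$ stages there is a state $(X_l,v_l)$, stored if $l<m$ and recorded if $l=m$, with $v_l$ at most the cost of the first $l$ legs. This is clear for $l=0$. Assume it for some $l<m$, and put $t=t(X_l)$. After step (a), all slopes within period $t$ are below $p_{2,t}$. Hence both $v-p_{2,t}X$ and $v-p_{1,t}X$ decrease along the survivors of that period.

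\emph{Case 1: the next leg is regular.} By Lemma~\ref{lem:canonical}, $X_{l+1}$ is an anchor in $[D_t,U_t]$. We have $\mu_{1,t}\le v_l-p_{1,t}X_l$ whether or not the state was pruned. The first option of step (b) gives the required bound.

\emph{Case 2: the next leg is bulk.} Suppose that $(X_l,v_l)$ were deleted in step (a) because of a left neighbour $(X,v)$ in period $t$. Then
\[
v+p_{2,t}(X_{l+1}-X)\le v_l+p_{2,t}(X_{l+1}-X_l).
\]
Follow the partial route of $(X,v)$ and continue with $X_{l+1},\dots,X_m$. The result is an optimal route with $m$ legs. Since $X<X_l$, it precedes the canonical route lexicographically, which is impossible. So the state survives.

If $X_{l+1}=X_l+Q$, step (c) creates the required state. Otherwise $X_{l+1}$ is an anchor $A\le U_t$. If $A\ge D_t+Q$, the second option of step (b) applies. If not, then $X_l\le A-Q<D_t$. The state used by the third option is then a survivor of period $t$ at or after $X_l$, so it is at least as good. This completes the induction, and the output equals the optimum.

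\subsection{Time Complexity Analysis}
Store the states in a balanced search tree, with one global offset for positions and lazy additive tags for costs. Each node also stores the slope from its predecessor and the largest slope in its subtree. There are $O(n\Delta)\subseteq O(n^2)$ insertions in total, so each tree operation takes $O(\log n)$ time. An insertion, a deletion, or the addition of a constant to a range of costs changes at most two slopes.

Step (a) uses one range-maximum query per period and one per deletion. The first two options of step (b) evaluate the lower envelope of at most $2n$ line segments at $O(n)$ points. We may lengthen the segments slightly, without covering any further anchor, so that no anchor is an endpoint. The envelope of $O(n)$ segments can be built in $O(n\log n)$ time \cite{hershberger} and then searched for each anchor. The third option takes one predecessor search per anchor. Steps (c) and (d) use $O(n)$ tree operations and $O(1)$ more per deletion.

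Each state is deleted at most once, so all $\Delta$ stages together take $O(n\Delta\log n)$ time. To recover a route, store with each inserted state its anchor, its stage and the state from which it was priced. All other legs have length $Q$. Observation~\ref{obs:routes} converts the route into a plan.

\begin{theorem}\label{thm:upper}
Consider single-item lot sizing with a one-breakpoint all-units discount, non-increasing prices, linear holding costs, variable inventory capacities, no setup costs and at most $\Delta$ orders. An optimal plan can be found, or infeasibility detected, in $O(n\Delta\log n)$ time and $O(n\Delta)$ space.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
Under SETH, a limit of $\Delta\le n^\beta$ orders raises the time exponent of the problem of \cite{source} from $1$ to exactly $1+\beta$. No compression of the solution sets can avoid this factor. Without a limit, and again under SETH, there is no polynomial saving from solving up to $n$ nearly identical instances together.

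Both lower bounds are conditional and concern exact optimal costs. Our instances separate good plans from bad ones by very small relative amounts, so fast approximation remains possible. They also use time-varying prices. Whether the order limit is still expensive when prices and holding costs are constant is open.

\end{document}
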